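# Error Exponents for Moment Conditions Selection, and a Sharp Weight Cap of 2/n under Normal Errors

Claude

*Autonomous unpublished manuscript*

Penalized empirical likelihood is used to decide which moment conditions are valid. We study how fast its probability of retaining an invalid condition can decay. We treat convex weight criteria, penalties such as SCAD, and Lipschitz moment functions whose envelope has all polynomial moments, and we add a goodness-of-fit safeguard. We bound the error exponent from both sides. The bounds coincide when there is one candidate condition and the tuning parameter vanishes slowly.

The main application is to linear instrumental variable models with normal errors, including all nonsingular jointly normal designs. There, capping the weights at $2/n$ attains the best exponent available to any consistent selection rule and preserves the oracle property. The constant 2 is sharp. With one candidate and instruments whose tails are heavier than normal in every direction, every larger cap is suboptimal for some admissible tuning. For jointly normal data with one candidate, we find the exponent in closed form for every cap and every admissible tuning.

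## 1. Introduction

Many statistical models specify only that certain functions of the data and a parameter have mean zero. Empirical likelihood (EL) fits such a model by reweighting the sample until these conditions hold [1]. Exponential tilting (ET) and other generalized empirical likelihood methods do the same with a different cost of reweighting [2]. Often one group of conditions, called set-1, is trusted and identifies the parameter, while a second group, set-2, is in doubt.

Hong et al. [3] choose among moment conditions with information criteria. Liao [4] gives each doubtful condition a slack parameter and penalizes the slacks in a generalized method of moments (GMM) criterion. Song [5] carries this construction over to EL and states selection consistency and an oracle property. Chang et al. [6] obtain high-dimensional results for a local minimizer.

The two selection errors have different consequences. Dropping a valid condition costs efficiency, whereas retaining an invalid one can produce a bias that does not vanish. We therefore ask how far selection consistency can be strengthened for the second error.

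There are several large deviation optimality results for EL. Kitamura [7] and Kitamura et al. [8] treat testing, and Otsu [9] treats moment selection by sequential tests. The closest work is that of Canay and Otsu [10]. They show that GMM and generalized EL tests attain the best type II error exponent, the Hodges–Lehmann bound, under conditions that include compact support. In that setting the exponent does not distinguish between criteria. For unbounded data, Schennach [11] and Ghosh and Chaudhuri [12] show that EL can accommodate a false condition by putting large weights on extreme observations. Their results describe typical samples and do not give error exponents.

We show that without compact support the exponent depends strongly on the criterion, and we obtain three results.

1. We give a formula for the exponent that requires no exponential moments and no regularity of the tails (Theorem 3). It is exact for one candidate and slowly vanishing tuning, and it supplies bounds otherwise.
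2. We identify the tails that each Cressie–Read criterion tolerates: bounded for EL, doubly exponential for ET, and sub-Gaussian for Euclidean likelihood (Theorem 4).
3. In instrumental variable (IV) models with normal errors, we show that a fixed cap on the weights restores optimality among all consistent rules. The largest cap that always does so is $2/n$ (Theorems 6 and 7).

Several ingredients are borrowed. The change of measure and the convex duality are classical; see Csiszár [13] and Broniatowski and Keziou [14]. Bercu et al. [15] and Maïda et al. [16] showed that a few exceptional deterministic weights can alter a rate function, whereas our weights and parameter are chosen from the data. Range-restricted weights are familiar in survey calibration [17, 18]. To our knowledge, the general formula and the threshold 2 are new.

Section 2 defines the selection rules and Section 3 states the results. Section 4 covers data-driven tuning, and Section 5 evaluates the exponents in examples. All proofs are in the appendix.

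## 2. Methodology

Let $V_1,\dots,V_n$ be independent with law $P$, and let $\theta\in\Theta\subset\mathbb R^p$. Write $g=(g_0^T,g_1,\dots,g_k)^T$, where the vector $g_0(v,\theta)$ forms set-1 and the scalars $g_1,\dots,g_k$ form set-2. For $S\subset[k]=\{1,\dots,k\}$, let $g^S$ stack $g_0$ and the $g_j$ with $j\in S$. Set-1 identifies $\theta_0$, and the valid candidates are
$$S_0=\{j:Eg_j(V,\theta_0)=0\}.$$

We give observation $i$ the weight $w_i/n$ and put $\Phi(w)=\sum_i\varphi(w_i)$. The shrinkage estimator is any global minimizer over $(w,\theta,\beta)$ of
$$\Phi(w)+\sum_{j=1}^k\pi(|\beta_j|)\quad\text{subject to}\quad \frac1n\sum_iw_i=1,\qquad \frac1n\sum_iw_i\,g(V_i,\theta)=\binom0\beta. \tag{1}$$

The criterion $\varphi:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous, and infinite on $(-\infty,0)$. It is $C^2$ near 1, with $\varphi(1)=\varphi'(1)=0<\varphi''(1)$. Its *cap* is
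$$K=\sup\{w:\varphi(w)<\infty\}\in(1,\infty].$$

The Cressie–Read criteria
$$\varphi_\gamma(w)=\frac{w^\gamma-\gamma w+\gamma-1}{\gamma(\gamma-1)}$$
have $K=\infty$. They include EL ($\gamma\to0$), ET ($\gamma\to1$), and Euclidean likelihood with nonnegative weights ($\gamma=2$). With $\varphi_0(w)=w-1-\log w$, problem (1) is the estimator of [5]. *Capped EL* uses $\varphi_0$ on $(0,K]$ and $+\infty$ elsewhere.

The penalty $\pi$ is lower semicontinuous, with $\pi(0)=0$. For a fixed constant $A$ and a height $t=t_n$, it satisfies
$$\min\{t,\ \sqrt{nt}\,x/A\}\le\pi(x)\le t\qquad(x>0). \tag{2}$$
This covers $\pi(x)=t\,1\{x>0\}$. It also covers $n$ times the SCAD penalty [19] with parameters $a$ and $\tau_n$, for which $t=n(a+1)\tau_n^2/2$ and $A=a\sqrt{2/(a+1)}$. We call the tuning *admissible* if $t_n\to\infty$ and $t_n/n\to0$. For SCAD this is the usual requirement that $\tau_n\to0$ and $\sqrt n\tau_n\to\infty$.

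The selected set is $\hat S=\{j:\hat\beta_j=0\}$, with one safeguard: if the minimum in (1) exceeds $(k+1)t$, we put $\hat S=\emptyset$. The safeguard never acts when the unweighted set-1 equations have a solution in $\Theta$. Our lower bounds on error probabilities hold with or without it.

When $S_0\ne[k]$, the object of study is
$$r_n=-\frac1n\log P(\hat S\not\subset S_0). \tag{3}$$
A larger $r_n$ means that invalid conditions are retained less often.

## 3. Asymptotic Theory

**Assumption 1.**

(i) $\Theta$ is compact. There is a function $b$ with $Eb(V)^m<\infty$ for all $m$ such that $|g(v,\theta)|\le b(v)$ and $|g(v,\theta)-g(v,\theta')|\le b(v)|\theta-\theta'|$.

(ii) $P\{\lambda^Tg(V,\theta)>0\}>0$ for all $\theta\in\Theta$ and $\lambda\neq0$.

(iii) For some $\theta_0\in\Theta$ and $c>0$, $Eg_0(V,\theta_0)=0$ and $|Eg_0(V,\theta)|\ge c|\theta-\theta_0|$ on $\Theta$.

We call a law satisfying Assumption 1 *regular*. Part (i) allows tails as heavy as the lognormal. Part (ii) is the population version of the convex hull condition.

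We first record that a cap does not disturb the usual asymptotics.

**Theorem 2 (Oracle Property).** *Let $P$ be regular, $K<\infty$, and the tuning admissible. Then $P(\hat S=S_0)\to1$ and $\hat\theta-\theta_0=O_p(n^{-1/2})$.*

*For capped EL, the following also hold with probability tending to one. The capped and ordinary EL ratios based on $g^{S_0}$ agree on $\{\theta\in\Theta:|\theta-\theta_0|\le n^{-1/3}\}$, and $\hat\theta$ minimizes the ordinary ratio on this set.*

Thus, under the conditions of [1], capped EL inherits the efficiency and the Wilks theorem of oracle EL.

We turn to the exponent. Put
$$\Lambda_{S,\theta}(\lambda)=\log Ee^{\lambda^Tg^S(V,\theta)},\qquad I(S)=\inf_\theta\sup_\lambda\{-\Lambda_{S,\theta}(\lambda)\},\qquad I_*=\min_{j\notin S_0}I(\{j\}).$$
The number $I_*$ is the Hodges–Lehmann benchmark. Consider any rule that retains $j$ with probability tending to one whenever set-1 and condition $j$ hold at a common parameter value. By (A.1) and Lemma A.2 below, it has $\limsup r_n\le I_*$.

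The corresponding quantity for the criterion $\varphi$ is defined through
$$\psi_s(u)=\sup_w\{uw-s\varphi(w)\},\qquad s>0.$$
Let
$$J_S(\theta,\eta)=\sup_{s>0,\ \lambda}\Big\{-\eta(s+|\lambda|)-\log E\exp\psi_s\big(\lambda^Tg^S(V,\theta)\big)\Big\},\qquad I_\varphi(S)=\lim_{\eta\downarrow0}\inf_\theta J_S(\theta,\eta). \tag{4}$$
The limit is monotone. Since $\psi_s(u)\ge u$ and $\psi_s(0)=0$, we have $0\le I_\varphi(S)\le I(S)$.

**Theorem 3.** *Let $P$ be regular, with $S_0\ne[k]$.*

(a) *For every admissible tuning, $\liminf r_n\ge\min_{j\notin S_0}I_\varphi(\{j\})$.*

(b) *There is a sequence $\zeta_n\to0$ such that every admissible tuning with $t_n\ge n\zeta_n$ satisfies*
$$P(\hat S=[k])\ge\exp\{-nI_\varphi([k])-o(n)\}.$$

*In particular, if $k=1$, then $r_n\to I_\varphi(\{1\})$ for the tunings in* (b).

For one candidate, therefore, $I_\varphi$ is exactly the exponent guaranteed over the admissible range. With several candidates, (a) and (b) need not meet.

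To evaluate (4), say that a random variable $U$ belongs to $\mathcal T_\gamma$ under the following condition.

| Index | Condition on $U$ |
|---|---|
| $\gamma<1$ (including EL) | $U$ is essentially bounded above |
| $\gamma=1$ (ET) | $E\exp(e^{\delta U})<\infty$ for some $\delta>0$ |
| $\gamma>1$ | $E\exp(\delta U_+^{\gamma/(\gamma-1)})<\infty$ for some $\delta>0$ |

**Theorem 4.** *Let $P$ be regular and $S\subset[k]$.*

(a) *If $\varphi=\varphi_\gamma$ and $\sup_\theta|g(V,\theta)|\in\mathcal T_\gamma$, then $I_\varphi(S)=I(S)$.*

(b) *If $\varphi=\varphi_\gamma$ and no linear combination $\lambda^Tg(V,\theta_0)$ with negative mean belongs to $\mathcal T_\gamma$, then $I_\varphi(S)=0$.*

(c) *If $K<\infty$ and $Ee^{\delta b(V)}<\infty$ for some $\delta>0$, then*
$$I_\varphi(S)=\inf_\theta\ \sup\{-\Lambda_{S,\theta}(\lambda):\Lambda_{S,\theta}(K\lambda)<\infty\}. \tag{5}$$

Part (b) shows that replacing EL by ET does not secure a positive exponent even when the moment vector is normal. Part (c) shows that, under its exponential moment condition, a capped criterion affects the exponent only through $K$.

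We now determine how large $K$ may be in the linear IV model.

**Assumption 5.** Here $V=(Y,X,Z)$, with $Z=(Z_0^T,Z_1,\dots,Z_k)^T$ and $\theta=(\theta_1,\theta_2^T)^T$. The moment function is
$$g(V,\theta)=\binom1Z e(\theta),\qquad e(\theta)=Y-\theta_1-X^T\theta_2.$$
Set-1 uses the instruments $(1,Z_0)$, and $\mathrm{Cov}(Z_0,X)$ has full column rank. At least one candidate is invalid. For each invalid $j$, the law of $(Y,X)$ given $(Z_0,Z_j)$ is normal, with affine mean and constant nonsingular covariance.

For $k=1$ this is the classical normal reduced form, with no parametric restriction on the instruments. For any $k$, the last requirement holds when $V$ is nonsingular normal. Define
$$m_{j,\theta}=\frac{E\{e(\theta)\mid Z_0,Z_j\}}{\mathrm{sd}\{e(\theta)\mid Z_0,Z_j\}}.$$

**Theorem 6 (Sharp Cap).** *Under Assumptions 1 and 5,*
$$I_*=\min_{j\notin S_0}\min_\theta\{-\log E\exp(-m_{j,\theta}^2/2)\}, \tag{6}$$
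*and the following hold.*

(a) *Every rule that is selection consistent at all regular laws has $\limsup r_n\le I_*$.*

(b) *If $K\le2$, then for every admissible tuning, rule* (1) *is selection consistent at all regular laws and $r_n\to I_*$.*

(c) *Suppose that $k=1$ and that $E[e^{\delta|Z|^2}1\{Z\in C\}]=\infty$ for every $\delta>0$ and every nonempty open cone $C$. If $K>2$, then $\lim r_n<I_*$ for the tunings of Theorem 3*(b).

Independent Laplace instruments satisfy the condition in (c). For such instruments, a criterion is optimal throughout the admissible range if and only if $K\le2$.

The constant comes from a reflection identity. The optimal Chernoff bound uses the variable $U=-m\varepsilon$, where the standardized residual $\varepsilon$ is conditionally $N(m,1)$. A cap $K$ allows a few observations to count $K$ times, so the bound survives if $e^{KU}$ is integrable. Now $e^{2U}$ is the likelihood ratio of $N(-m,1)$ to $N(m,1)$, and so has mean one whatever the law of the instruments.

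For jointly normal data we can treat every admissible tuning. Let $\rho_S$ be the minimum over $\theta\in\Theta$ of the multiple correlation between $e(\theta)$ and $(Z_0,(Z_j)_{j\in S})$. Put $\rho_*=\min_{j\notin S_0}\rho_{\{j\}}$, and define
$$F_K(\rho)=\begin{cases}-\dfrac12\log(1-\rho^2),&K\le1+1/\rho,\\[2ex] \dfrac12\log\Big[\Big(1-\dfrac1K\Big)\Big(1+\dfrac{1+\rho}{K(1-\rho)}\Big)\Big],&K>1+1/\rho,\end{cases} \tag{7}$$
with $F_\infty=0$.

**Theorem 7.** *Let Assumption 5 hold with $V$ nonsingular normal, $EX=0$, $EZ=0$, and $\Theta=\Theta_1\times\Theta_2$ compact and containing $\theta_0$. Then $I_*=-\frac12\log(1-\rho_*^2)$. For every criterion and every admissible tuning,*
$$F_K(\rho_*)\le\liminf r_n\le\limsup r_n\le F_K(\rho_{[k]}). \tag{8}$$
*Moreover, $r_n\to F_K(\rho_*)$ if $k=1$, if $K\le1+1/\rho_*$, or if $K=\infty$.*

With one normal candidate, optimality therefore holds exactly when $K\le1+1/\rho_*$. Since $\rho_*$ can be arbitrarily close to one, 2 is also the largest cap that is optimal in all normal designs.

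## 4. Adaptive Selection of Tuning Parameter

In practice $t$ is chosen from the data, for example by the information criteria in [5]. Suppose that the choice is confined to an interval $[t_n^-,t_n^+]$ whose endpoints are deterministic and admissible. The events used in our proofs can be chosen to depend only on these endpoints. Hence Theorems 2, 3(a), 6(b), and 7 hold for every such data-driven choice.

For normal designs, no tuning rule of this kind gives an uncapped criterion a positive exponent. With the added constraints $w_i\le2$, every such rule gives the optimal exponent. These constraints are linear, so the inner problem remains convex. It also remains invariant under nonsingular linear transformations of the imposed moments.

## 5. Numerical Examples

The values in this section are computed from (7). They are asymptotic exponents, not simulated frequencies.

**Example 1.** In the simulation design of [5], the structural error $u$ is standard normal and $X=0.4u+X^*$, where $X^*$ is independent of $u$ and has variance $0.84$. The trusted instrument has unit variance and covariance $0.4$ with $X^*$. Each invalid instrument is $0.5u$ plus independent standard normal noise. With $d=0.8-\theta_2$, the centered residual is
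$$(1+0.4d)u+dX^*.$$

The trusted instrument explains a fraction $4/21$ of the variance of $X^*$. One invalid instrument explains $1/5$ of the variance of $u$. The squared multiple correlation is a weighted average of these two numbers, so $\rho_*^2=4/21$ if $3.3\in\Theta_2$.

Every rule that is consistent at all regular laws therefore retains an invalid instrument with probability at least
$$(17/21)^{n/2}e^{-o(n)}.$$
Capped EL attains this rate for all $K\le1+\sqrt{21}/2\approx3.29$. Uncapped EL and every other Cressie–Read criterion have exponent zero.

**Example 2.** For one normal candidate, Table 1 gives the limit of $r_n$.

TABLE 1: The exponent $F_K(\rho)$.

| $\rho$ | $K=2$ (optimal) | $K=3$ | $K=5$ | $K=10$ | $K=\infty$ |
|---|---|---|---|---|---|
| 0.2 | 0.0204 | 0.0204 | 0.0204 | 0.0172 | 0 |
| 0.5 | 0.1438 | 0.1438 | 0.1234 | 0.0785 | 0 |
| 0.8 | 0.5108 | 0.4904 | 0.4032 | 0.2682 | 0 |

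## Appendix

Write $\mathrm{KL}(Q)=E_Q\log(dQ/dP)$. If $\mathrm{KL}(Q)<\infty$, the law of large numbers for the log likelihood ratio gives
$$Q^n(B_n)\to1\quad\Longrightarrow\quad P^n(B_n)\ge e^{-n\mathrm{KL}(Q)-o(n)}. \tag{A.1}$$

Let $D(S)$ be the minimum of $\Phi$ under the constraints in (1) and $\beta_j=0$ for $j\in S$. The minimum in (1) is at most $D(S)+t(k-|S|)$.

The function $\psi_s(u)$ is nondecreasing in $u$ and nonincreasing in $s$. We have $\psi_s(u)=s\psi_1(u/s)$ and $\psi_1(u)=u+O(u^2)$ near zero. Hence $\psi_s(u)\to u$ locally uniformly as $s\to\infty$. We also use
$$\psi_s(u)\ge xu-s\varphi(x)\quad(1\le x<K),\qquad e^{\psi_s(u)}\le1+e^{Ku}\quad(K<\infty). \tag{A.2}$$

Put $h_i(\theta)=(1,g(V_i,\theta)^T)^T$. Let $G_n$ be the event that
$$\frac1n\sum_{i\ge2}h_i(\theta)h_i(\theta)^T1\{b(V_i)\le B\}\succeq c\,\mathrm{Id}\quad\text{for all }\theta\in\Theta.$$

**Lemma A.1.** *Let $P$ be regular and let $\nu$ be a finite measure equivalent to $P$. There are positive constants $c,B,C,\epsilon_0$, depending only on $\nu$, $g$, $\Theta$, $\varphi$, and $A$, with the following properties.*

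(a) *$Q^n(G_n)\to1$ for every law $Q\ge\nu$.*

(b) *On $G_n$, if $\theta\in\Theta$, $\Phi(w)\le\epsilon_0n$, and $|v|\le\epsilon_0$, there is $w'$ such that*
$$\frac1n\sum_i(w_i'-w_i)h_i(\theta)=v,\qquad \Phi(w')\le\Phi(w)+C|v|\sqrt{n\Phi(w)}+Cn|v|^2.$$

(c) *On $G_n$, if $t\le n$ and a minimizer of* (1) *has $\Phi(w)+\pi(|\beta_j|)\le\epsilon_0t$, then $\beta_j=0$.*

*Proof.* (a) By Assumption 1(ii), the coordinates of $h(\theta)$ are linearly independent as random variables. The sets
$$\Big\{(\theta,a):|a|=1,\ \int(a^Th(\theta))^21\{b\le B\}\,d\nu>0\Big\}$$
are relatively open, increase with $B$, and cover the product of $\Theta$ and the unit sphere. By compactness, for some $B$ the integral is everywhere at least some $2c>0$. The uniform law of large numbers for bounded Lipschitz classes gives (a).

(b) Choose $\delta>0$ so that $\varphi''$ is bounded above and away from zero on $[1-2\delta,1+2\delta]$. At most a constant multiple of $\epsilon_0n$ indices have $|w_i-1|>\delta$. Let $N$ consist of the indices with $|w_i-1|\le\delta$ and $b(V_i)\le B$. For small $\epsilon_0$,
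$$H=n^{-1}\sum_{i\in N}h_ih_i^T\succeq(c/2)\,\mathrm{Id}.$$
Put $w_i'=w_i+h_i^TH^{-1}v$ on $N$, and leave the other weights unchanged. Each change is $O(|v|)$, and is at most $\delta$ for small $\epsilon_0$. On $N$, $|\varphi'(w_i)|$ is at most a constant times $\varphi(w_i)^{1/2}$. Taylor's formula and the Cauchy–Schwarz inequality give the bound.

(c) Take $\epsilon_0<1$. Then (2) gives $\pi(|\beta_j|)\ge\sqrt{nt}|\beta_j|/A$ and $|\beta_j|\le A\epsilon_0\sqrt{t/n}$. After decreasing $\epsilon_0$, part (b) lets us move $\beta_j$ to zero without changing any other constraint or slack. The increase in $\Phi$ is at most
$$C|\beta_j|\sqrt{nt}\,(\sqrt{\epsilon_0}+A\epsilon_0).$$
If $\epsilon_0$ is small and $\beta_j\ne0$, this is less than the penalty saved, which contradicts minimality. ∎

**Lemma A.2.** *Let $P$ be regular and $a>I_\varphi(S)$. There is $\kappa_0>0$ such that, for every $\epsilon>0$, one can find $\theta\in\Theta$, a law $Q$ with bounded density $dQ/dP\ge\kappa_0$, and a bounded function $w$ with*
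$$\mathrm{KL}(Q)\le a,\qquad E_Qw=1,\qquad E_Q[w\,g^S(V,\theta)]=0,\qquad E_Q\varphi(w)\le\epsilon.$$
*If $a>I(S)$, one can take $w\equiv1$.*

*Proof.* We first show that small means can be produced at bounded cost. Consider the vectors $E[fg^S(V,\theta)]$, where $f$ ranges over probability densities bounded above and away from zero. They form a convex set. By Assumption 1(ii), this set lies in no half-space $\{\lambda^Tx\le0\}$, so zero is an interior point.

Finitely many of these densities give means whose convex hull contains a neighborhood of zero, and the same densities work at nearby $\theta$. By compactness there are $\delta_1,C_1>0$ such that
$$\text{for all }\theta\text{ and }|x|\le\delta_1,\text{ some density }f\in[C_1^{-1},C_1]\text{ has }E[fg^S(V,\theta)]=x. \tag{A.3}$$

Next we construct an approximate solution. Fix $a'\in(I_\varphi(S),a)$. For each $\eta>0$ there is $\theta$ with $J_S(\theta,\eta)<a'$. Let $\mathcal C$ be the set of triples $(x,y,z)$ such that
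$$x=E[fwg^S],\qquad y\ge E[f\varphi(w)],\qquad z\ge E[f\log f]$$
for some bounded density $f$ and some function $w$ with $w$ and $\varphi(w)$ bounded. This set is convex. Indeed, two pairs can be mixed by taking
$$f=(1-\kappa)f_1+\kappa f_2,\qquad w=\{(1-\kappa)f_1w_1+\kappa f_2w_2\}/f, \tag{A.4}$$
with $w=1$ where $f=0$.

For $s>0$ and $U=\lambda^Tg^S$, we claim that
$$\sup_{\mathcal C}(\lambda^Tx-sy-z)\ge\log Ee^{\psi_s(U)}. \tag{A.5}$$
Let $w_M$ be the largest maximizer of $Uw-s\varphi(w)$ over $\{w\le M,\ \varphi(w)\le M\}$, and let $U_M$ be the maximum. Take $f\propto e^{U_M}1\{|U|\le M\}$. This pair gives the value $\log E[e^{U_M}1\{|U|\le M\}]$. Monotone convergence as $M\to\infty$ proves (A.5).

Suppose that $\mathcal C$ misses the open convex set $\{|x|<2\eta,\ y<2\eta,\ z<a'\}$. Separation gives a nonzero $(\lambda,s,d)$, with $s,d\ge0$, such that
$$\sup_{\mathcal C}(\lambda^Tx-sy-dz)\le-2\eta(|\lambda|+s)-da'.$$
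Since $\mathcal C$ contains a point with $z=0$ and $a'>0$, we have $(\lambda,s)\ne0$. Since $y,z\ge0$ on $\mathcal C$, we can choose $s'>s$ and $d'>d$ close enough to $s$ and $d$ that
$$\sup_{\mathcal C}(\lambda^Tx-s'y-d'z)\le-\eta(|\lambda|+s')-d'a'.$$
Dividing by $d'$ and using (A.5) gives $J_S(\theta,\eta)\ge a'$, a contradiction. Hence there is a pair $(f_1,w_1)$ with
$$|E[f_1w_1g^S]|<2\eta,\qquad E[f_1\varphi(w_1)]<2\eta,\qquad E[f_1\log f_1]<a'.$$
By Jensen's inequality, $E[f_1w_1]\to1$ as $\eta\to0$.

Finally we make the constraints exact. Fix $\kappa\in(0,1)$ with $a'+\kappa\log C_1\le a$. Define the constant $w_2$ by $(1-\kappa)E[f_1w_1]+\kappa w_2=1$, so that $w_2\to1$ as $\eta\to0$. For small $\eta$, (A.3) supplies $f_2$ with
$$(1-\kappa)E[f_1w_1g^S]+\kappa w_2E[f_2g^S]=0.$$
The mixture (A.4) satisfies both equality constraints. It has $\mathrm{KL}\le a$, density at least $\kappa_0=\kappa/C_1$, and $E_Q\varphi(w)\le2\eta+\kappa\varphi(w_2)\to0$.

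For the last assertion, repeat the proof with $w$ restricted to equal 1, so that $\psi_s(u)$ is replaced by $u$. ∎

**Lemma A.3.** *Let $P$ be regular. Let $\mathcal D_\theta$ be the set of $\lambda$ for which $E\exp\psi_s(\lambda^Tg^S(V,\theta))<\infty$ for some $s$. Let $\mathcal D_\theta^\circ$ be the set for which $E\sup_{\theta'\in N}\exp\psi_s(\lambda^Tg^S(V,\theta'))<\infty$ for some $s$ and some neighborhood $N$ of $\theta$ in $\Theta$. Then*
$$\inf_\theta\sup_{\mathcal D_\theta^\circ}(-\Lambda_{S,\theta})\le I_\varphi(S)\le\inf_\theta\sup_{\mathcal D_\theta}(-\Lambda_{S,\theta}).$$

*Proof.* The right inequality follows from $\psi_s(u)\ge u$.

For the left, let $a$ be less than the left side. For each $\theta$, choose $\lambda\in\mathcal D^\circ_\theta$ with $-\Lambda_{S,\theta}(\lambda)>a$. Apply dominated convergence as $(\theta',s)\to(\theta,\infty)$. It gives a value of $s$ and a neighborhood of $\theta$ on which $J_S(\theta',\eta)\ge a-\eta(s+|\lambda|)$. Take a finite subcover and let $\eta\to0$. ∎

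*Proof of Theorem 2.* Apply Lemma A.1(b) at $\theta_0$, starting from $w\equiv1$. This gives $D(S_0)=O_p(1)$. So the safeguard is inactive with probability tending to one, and every minimizer has $\Phi(\hat w)=o_p(n)$.

Because $K<\infty$, we have $\varphi(w)\ge c'(w-1)^2$ for some $c'>0$. By Assumption 1(i), the sample mean of $g$ is within $O_p(n^{-1/2})$ of its expectation, uniformly in $\theta$. The Cauchy–Schwarz inequality now gives
$$\Big|Eg(V,\theta)\big|_{\theta=\hat\theta}-\binom0{\hat\beta}\Big|=O_p\Big(\sqrt{\{1+\Phi(\hat w)\}/n}\Big). \tag{A.6}$$
Thus $\hat\theta$ and $\hat\beta$ are consistent. With probability tending to one, each invalid condition pays the full penalty $t$, and therefore
$$\Phi(\hat w)+\sum_{j\in S_0}\pi(|\hat\beta_j|)\le D(S_0)=O_p(1).$$
Lemma A.1(c) gives $\hat S=S_0$. Then $\Phi(\hat w)=D(S_0)$, and (A.6) gives the rate.

On the $n^{-1/3}$ ball, the sample mean $\bar g$ of $g^{S_0}$ is uniformly $O_p(n^{-1/3})$. Lemma A.1(b) shows that EL is feasible there. Its weights are $w_i=1/(1+\lambda^Tg_i^{S_0})$. The standard bound on the multiplier [20] gives, on $G_n$,
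$$|\lambda|\{c-|\bar g|\max_ib(V_i)\}\le|\bar g|.$$
Since $\max_ib(V_i)=o_p(n^{1/3})$, we have $\max_i|w_i-1|=o_p(1)$ uniformly on the ball. The cap therefore does not bind there. ∎

*Proof of Theorem 3.* (a) Fix an invalid $j$ and $\eta,\epsilon>0$, and put $S=\{j\}$. Suppose that $j\in\hat S$ and $n$ is large. By the safeguard, there are $\theta$ and nonnegative weights of mean one such that
$$\Phi(w)\le(k+1)t\le n\eta,\qquad\sum_iw_ig^S(V_i,\theta)=0.$$

The event $\max_ib(V_i)>e^{\epsilon n}$ has probability at most $nE[b^m]e^{-m\epsilon n}$ for every $m$, and so is negligible at every exponential rate. Off this event, move $\theta$ to the nearest point $\theta'$ of a fixed $\eta e^{-\epsilon n}$-net of $\Theta$. The net has $O(e^{\epsilon pn})$ points, and $|n^{-1}\sum_iw_ig^S(V_i,\theta')|\le\eta$. For all $s$ and $\lambda$, it follows that
$$\sum_i\psi_s(\lambda^Tg^S(V_i,\theta'))\ge\lambda^T\sum_iw_ig^S(V_i,\theta')-s\Phi(w)\ge-n\eta(|\lambda|+s).$$
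By the exponential Markov inequality, this has probability at most $e^{-nJ_S(\theta',\eta)}$ for each fixed $\theta'$. Sum over the net and over the invalid $j$. Then let $\epsilon\to0$ and $\eta\to0$.

(b) Fix $a>I_\varphi([k])$ and $\zeta\in(0,1)$. Take $\kappa_0$ from Lemma A.2, and take $\epsilon_0$ from Lemma A.1 with $\nu=\kappa_0P$. Apply Lemma A.2 with $\epsilon=\epsilon_0\zeta/2$.

Under $Q$, the weights $w(V_i)$ have $\Phi/n\le\epsilon+o_p(1)$. They satisfy all constraints with $\beta=0$ up to $o_p(1)$. By Lemma A.1(a) and (b), the event
$$G_n\cap\{D([k])\le\epsilon_0\zeta n\}$$
has $Q^n$-probability tending to one. On this event, Lemma A.1(c) gives $\hat S=[k]$ for all $t\in[\zeta n,n]$. By (A.1), its $P^n$-probability is at least $e^{-na-o(n)}$.

Now take $a=I_\varphi([k])+1/m$ and $\zeta=1/m$, and let $m=m_n\to\infty$ slowly enough. ∎

*Proof of Theorem 4.* Let $\varphi=\varphi_\gamma$. For $u\le0$ we have $\psi_s(u)\le0$. For positive $u$, direct maximization gives three cases:

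- If $\gamma<1$, then $\psi_s(u)$ is finite for $u<s/(1-\gamma)$ and infinite for $u>s/(1-\gamma)$.
- If $\gamma=1$, then $\psi_s(u)=s(e^{u/s}-1)$.
- If $\gamma>1$, then $\psi_s(u)\sim c_\gamma s^{-1/(\gamma-1)}u^{\gamma/(\gamma-1)}$ as $u\to\infty$, with $c_\gamma>0$.

Hence $Ee^{\psi_s(U)}<\infty$ for some $s$ exactly when $U\in\mathcal T_\gamma$.

In (a), $\mathcal T_\gamma$ is closed under positive scaling, so $\mathcal D_\theta^\circ$ is the whole space. In (b), Jensen's inequality gives $-\Lambda_{S,\theta_0}(\lambda)\le-\lambda^TEg^S\le0$ on $\mathcal D_{\theta_0}$. Both claims follow from Lemma A.3.

For (c), fix $d\in(0,1)$. By convexity, $-\Lambda(d\lambda)\ge-d\Lambda(\lambda)$. If $\lambda\in\mathcal D_\theta$, then (A.2) gives $\Lambda(Kd\lambda)<\infty$. Conversely, suppose that $\Lambda(K\lambda)<\infty$. Hölder's inequality gives
$$E\sup_{|\theta'-\theta|\le\delta}e^{Kd\lambda^Tg^S(V,\theta')}\le e^{d\Lambda(K\lambda)}\big(Ee^{K|\lambda|\delta b/(1-d)}\big)^{1-d},$$
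which is finite for small $\delta$. By (A.2), $d\lambda\in\mathcal D^\circ_\theta$. Letting $d\uparrow1$ shows that both bounds in Lemma A.3 equal (5). ∎

*Proof of Theorem 6.* Fix an invalid $j$ and write $m=m_{j,\theta}$. Let $\varepsilon$ be $e(\theta)$ divided by its conditional standard deviation. The linear combinations of $g^{\{j\}}$ are exactly the variables $-l\varepsilon$, with $l$ affine in $(Z_0,Z_j)$. We have
$$E(e^{-l\varepsilon}\mid Z_0,Z_j)=e^{l^2/2-lm}=e^{(l-m)^2/2}e^{-m^2/2}. \tag{A.7}$$
The choice $l=m$ minimizes this expression, which proves (6).

(a) Take $a>I(\{j\})$. Lemma A.2 gives $\theta$ and a law $Q$, with density bounded above and away from zero, such that $E_Qg^{\{j\}}(V,\theta)=0$ and $\mathrm{KL}(Q)\le a$. This law satisfies Assumption 1(i) and (ii). We perturb it to obtain (iii).

The constant 1 and the entries of $Z_0$, $X$, $Z_0X^T$, and $g^{\{j\}}(V,\theta)$ are linearly independent. To see this, note that $(e(\theta),X)$ is conditionally nonsingular normal, and that Assumption 1(ii) excludes affine relations among the instruments.

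Fix a matrix $T$ of full column rank with the dimensions of $Z_0X^T$. By the linear independence, there is a bounded $f$ with $E_Q[fZ_0X^T]=T$ that is $Q$-orthogonal to all the other listed functions. Under $(1+\delta f)\,dQ$, the conditions $g^{\{j\}}$ still hold at $\theta$, and $\mathrm{Cov}(Z_0,X)$ changes by $\delta T$. It has full column rank for all small $\delta\ne0$, because one of its maximal minors is a nonzero polynomial in $\delta$.

The perturbed law is regular, and $j$ is valid under it. A consistent rule therefore retains $j$ with probability tending to one. Apply (A.1), let $\delta\to0$ and $a\downarrow I(\{j\})$, and minimize over $j$.

(b) Write $U_\theta=-m\varepsilon=\lambda_\theta^Tg^{\{j\}}(V,\theta)$. The coefficient $\lambda_\theta$ is continuous in $\theta$, and hence bounded. By (A.7), $Ee^{2U_\theta}=1$ for every $\theta$. Since $K\le2$, we have $\psi_s(u)\le2u_+$, and so
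$$e^{\psi_s(U_\theta)}\le1+e^{2U_\theta}.$$

Let $\theta_\ell\to\theta$ and $s_\ell\to\infty$. The dominating variables converge pointwise, and they and their limit all have mean 2. The generalized dominated convergence theorem gives $Ee^{\psi_{s_\ell}(U_{\theta_\ell})}\to Ee^{U_\theta}$. By compactness, $Ee^{\psi_s(U_\theta)}\to Ee^{-m_{j,\theta}^2/2}$ uniformly in $\theta$.

Use $\lambda_\theta$ in (4), and let first $\eta\to0$ and then $s\to\infty$. This gives $I_\varphi(\{j\})=I(\{j\})$. Theorem 3(a) yields $\liminf r_n\ge I_*$. Theorem 2 gives consistency, and part (a) then gives the reverse inequality.

(c) Let $\theta$ attain the minimum in (6), and let $\dot l$ and $\dot m$ be the gradients of the affine functions $l$ and $m$. We have $\dot m\ne0$. Otherwise every instrument would be uncorrelated with $e(\theta)$, the rank condition would force $\theta_2$ to equal its true value, and the candidate would be valid.

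Fix $x\in(2,K)$. If $-l\varepsilon$ corresponds to an element of $\mathcal D_\theta$, then (A.2) and (A.7) give
$$E\exp\{xl(xl/2-m)\}<\infty.$$
The quadratic form $z\mapsto(\dot l^Tz)(x\dot l^Tz/2-\dot m^Tz)$ must then be nonpositive. If it were positive somewhere, the exponent would exceed $\delta|z|^2-C'$ on an open cone for some $\delta>0$ and $C'$, contrary to the tail assumption. Taking $z=\dot m$ gives
$$\dot l^T\dot m\le(2/x)|\dot m|^2.$$
Thus $|\dot l-\dot m|\ge(1-2/x)|\dot m|$ throughout $\mathcal D_\theta$. By (A.7),
$$Ee^{-l\varepsilon}-Ee^{-m^2/2}\ge\tfrac12E[e^{-m^2/2}(l-m)^2].$$
The right side is a positive definite quadratic form in the coefficients of $l-m$, so it is bounded away from zero on $\mathcal D_\theta$. Lemma A.3 gives $I_\varphi(\{1\})<I_*$, and Theorem 3 completes the proof. ∎

*Proof of Theorem 7.* The law is regular, and we may take $b(v)=C(1+|v|^2)$.

Fix $\theta$ and a set $S\not\subset S_0$. Let $\tilde e$ be the centered and standardized residual. Let $\tilde z$ be its standardized projection on the instruments of $g^S$, and put $\rho=E\tilde z\tilde e\in(0,1)$. The variables $\xi_\pm=(\tilde e\pm\tilde z)/\sqrt{2(1\pm\rho)}$ are independent standard normals, and
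$$\tilde z\tilde e=\tfrac12\{(1+\rho)\xi_+^2-(1-\rho)\xi_-^2\}.$$
For $0\le\lambda<1/(1-\rho)$, it follows that
$$L(\lambda):=-\log Ee^{-\lambda\tilde z\tilde e}=\tfrac12\log[\{1+\lambda(1+\rho)\}\{1-\lambda(1-\rho)\}].$$
This function increases up to $\lambda_*=\rho/(1-\rho^2)$. Substitution shows that
$$F_K(\rho)=L\big(\min\{\lambda_*,\,1/(K(1-\rho))\}\big).$$

*The value of $I_*$.* Take $S=\{j\}$. If $\theta_1=EY$, then $m_{j,\theta}=\rho\tilde z/\sqrt{1-\rho^2}$ and $Ee^{-m^2/2}=\sqrt{1-\rho^2}$. Any other intercept shifts $m$ by a constant and lowers this expectation. The value of $I_*$ now follows from (6).

*The left inequality in* (8). We may assume that $K<\infty$. Take $S=\{j\}$, put $d=Ee(\theta)/\mathrm{sd}\{e(\theta)\}$, and let $0<\lambda<1/(K(1-\rho))$. The variable
$$U=-\lambda(\tilde z+\rho d+d/\lambda)(\tilde e+d)$$
is a linear combination of $g^S$, and $Ee^{KU}<\infty$. Conditioning on $\tilde e$ and changing variables to $\tilde e+d$ gives
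$$Ee^U=e^{-d^2/2-L(\lambda)}.$$
So the inner supremum in (5) is at least $F_K(\rho)$. Since $F_K$ increases in $\rho$, Theorems 3(a) and 4(c) give the claim.

*The right inequality in* (8). Take $S=[k]$, and choose $\theta$ attaining $\rho=\rho_{[k]}$ with $\theta_1=EY$. Fix $x\in(1,K)$ and put
$$\lambda=\min\{\lambda_*,1/(x(1-\rho))\},\qquad dQ/dP=e^{L(\lambda)-\lambda\tilde z\tilde e},\qquad\mu=E_Q\tilde z\tilde e=L'(\lambda)\ge0.$$
Then $\mathrm{KL}(Q)=L(\lambda)-\lambda\mu$. Under $Q$ the residual has mean zero and is uncorrelated with every instrument direction orthogonal to $\tilde z$. Only the moment $\tilde z\tilde e$ can have nonzero mean.

We cancel this mean with one observation. Complete $\xi_+,\xi_-$ to a system of independent standard normal coordinates for $V$. Require $V_1$ to lie, in these coordinates, within distance one of the point with
$$\xi_-^2=\frac{2n\mu}{x(1-\rho)},\qquad\xi_-\ge0,$$
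and all other coordinates zero. This event has probability $\exp\{-n\mu/(x(1-\rho))-o(n)\}$.

Draw $V_2,\dots,V_n$ from $Q$, and put $w_1=x$ and $w_i=1$ for $i\ge2$. The first observation contributes $-\mu+O(n^{-1/2})$ to the weighted mean of $\tilde z\tilde e$, and $O(n^{-1/2})$ to the remaining constraints. All constraints with $\beta=0$ therefore hold up to $O_p(n^{-1/2})$, uniformly over the permitted $V_1$, and $\Phi(w)=\varphi(x)$.

Lemma A.1 with $\nu=Q$ gives $D([k])=O_p(1)$. Since $t\to\infty$, it also gives $\hat S=[k]$ with probability tending to one. Applying (A.1) to $V_2,\dots,V_n$, we obtain
$$\limsup r_n\le L(\lambda)+\mu\Big\{\frac1{x(1-\rho)}-\lambda\Big\}=F_x(\rho).$$
The equality holds because either $\mu=0$ or the bracket vanishes. Letting $x\uparrow K$ proves (8).

The two ends of (8) coincide if $k=1$ or $K=\infty$. If $K\le1+1/\rho_*$, the left end equals $I_*$, and Theorems 2 and 6(a) give $\limsup r_n\le I_*$. ∎
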